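# Quality Reversal and Universality of Stochastic Popularity Dynamics with Three or More Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether better content is more popular in the long run in the stochastic model of Ravazzi, Frasca and Cocca, where attention combines social influence, popularity feedback and quality. The answer is yes on every network if there are two channels or if feedback is absent. With three or more channels, we prove that every continuous, symmetric map from qualities to popularity shares is approximated by the long-run popularity of some network, uniformly over qualities bounded away from 0 and 1. In particular, for such qualities, a single network can give almost all popularity to whichever channel is worst by a prescribed margin. This happens from every initial condition and with arbitrarily weak feedback, although the deterministic version of the model has popularity proportional to quality at equilibrium. We also show that, without quality and with three or more channels, the probabilities of winning the monopoly can approximate any symmetric function of the choices of a fixed group of early adopters, provided each channel has at least one. The networks we construct are large and have heterogeneous users.

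## 1 Introduction

Views and likes are routinely read as evidence of quality. Experiments show that social influence weakens this link [1], and models show that popularity-based exposure can either hinder or promote good content [2]. In trial-offer markets, ranking by quality leads to a monopoly of the best product [3], while superlinear popularity signals make the outcome depend on the initial conditions [4].

Ravazzi, Frasca and Cocca [5] recently proposed a stochastic model in which the attention of each user is a convex combination of the engagement of her neighbors, the current popularity, and the quality of the channels. They prove that the dynamics are ergodic when quality has positive weight, and that one channel takes over when it has none. In their simulations popularity tends to follow quality, and in the deterministic predecessor of the model quality determines popularity [6]. Every coefficient is nonnegative, and the channels differ in nothing but quality. It is therefore natural to ask whether a better channel always has a larger long-run popularity and, more generally, which relations between quality and popularity a network can produce.

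Known explanations for the success of inferior competitors do not settle this question. First, an inferior option may lock in through luck or a head start [7, 8]. This cannot affect the time averages of an ergodic chain. Second, demographic noise can reverse deterministic selection [9], and cyclic competition can favor the weakest species [10]. In those models the competitors have asymmetric roles, such as producing a public good or preying on one particular rival. To our knowledge, neither a reversal nor a description of the possible outcomes is known for the model of [5].

This paper gives such a description. After recalling the model (Section 2), we show that quality is rewarded when there are two channels or no popularity feedback (Section 3). Our main result is that, with three or more channels, the uniform limits of long-run popularity maps on a compact cube of interior qualities are exactly the continuous symmetric maps (Section 4). We then prove an analogous statement for winning probabilities in the absence of quality (Section 5), and explain the mechanism (Section 6). These results are in the spirit of Debreu's theorem on excess demand [11] and Smale's theorem on competing species [12], where natural assumptions on individuals leave aggregate behavior nearly unrestricted.

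The construction uses several classical ideas: aggregation over separated time scales [13], selection for low variance [14], the non-monotonicity of runoff elections [15], decision lists [16], and the simulation of one coin by another [17]. Its purpose is to establish what the model does and does not imply. We do not claim that real networks resemble ours, and we give no bound on their size or mixing time. Section 7 concludes, and the proofs are in the Appendix.

## 2 The stochastic popularity model

Let $\mathcal V$ be a finite set of users and $\mathcal C=\{1,\dots,m\}$ a set of $m\ge2$ channels. Quantities indexed by channels are vectors in $\mathbb R^m$. We write $|y|=\sum_i|y_i|$, and denote the unit vectors by $e_i$, the all-ones vector by $\mathbf 1$, and the probability simplex by $\Delta$. For $y\in[0,1]^m$, $\operatorname{Ber}(y)$ is the law of a binary vector with independent entries of means $y_i$.

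A *network* $\mathcal N$ consists of $\mathcal V$, a row-stochastic matrix $P$, and nonnegative coefficients with $\alpha_v+\beta_v+\gamma_v=1$. Given the qualities $q\in[0,1]^m$, the attention of user $v$ is
$$X_v(t+1)=\alpha_v\sum_{v'}P_{vv'}Y_{v'}(t)+\beta_v\Pi(t)+\gamma_vq. \tag{1}$$
Conditionally on the past, the engagements $Y_v(t+1)\sim\operatorname{Ber}(X_v(t+1))$ are independent. The popularity is
$$\Pi(t)=\frac{\sum_vY_v(t)}{|\sum_vY_v(t)|}, \tag{2}$$
with $\Pi(t)=\mathbf 1/m$ if nobody is engaged.

### 2.1 Long-run popularity and winning probabilities

If all $\gamma_v>0$ and $q\in(0,1)^m$, then all transitions of the chain $Y$ have positive probability. It has a unique invariant law $\nu$, and from every initial state
$$F_{\mathcal N}(q):=\mathbb E_\nu[\Pi]=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pi(t)\qquad\text{almost surely}$$
[5, Theorem 3]. We call $F_{\mathcal N}$ the *long-run popularity map*.

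If instead $\gamma_v=0$ and $\alpha_v,\beta_v>0$ for all $v$, and $P$ is irreducible, then $Y$ is almost surely absorbed in a monopoly state, where $Y_v=e_i$ for all $v$ [5, Theorem 1]. We write $h(z)\in\Delta$ for the vector of winning probabilities from the initial state $z$.

A map is *symmetric* if it commutes with all permutations of the channels. The maps $F_{\mathcal N}$ and $h$ are symmetric, and $F_{\mathcal N}$ is continuous.

## 3 Settings in which quality is rewarded

**Proposition 1 (Two channels or no feedback).**

(i) *Let $\gamma_v>0$ for all $v$. Assume that $m=2$, or that $\beta_v=0$ for all $v$. Then $F_{\mathcal N,i}(q)$ is nondecreasing in $q_i$ and nonincreasing in each $q_j$, $j\ne i$. Moreover, $q_i\ge q_j$ implies $F_{\mathcal N,i}(q)\ge F_{\mathcal N,j}(q)$.*

(ii) *In the absorbing regime with $m=2$, the winning probability of a channel does not decrease when its set of initial supporters is enlarged.*

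**Remark 1 (Deterministic dynamics).** Replacing $Y$ by $X$ in (1) and (2) gives the model of [6]. If all $\gamma_v>0$, solving (1) at an equilibrium gives $\sum_vX_v=c\Pi+c'q$ with scalars $c\ge0$ and $c'>0$. Normalizing yields $\Pi=q/|q|$ on every network and for every $m$.

## 4 Universality with quality influence

The following theorem shows that nothing of Proposition 1(i) survives when a third channel is combined with popularity feedback.

**Theorem 1 (Universality of long-run popularity).** *Let $m\ge3$, $\kappa\in(0,1/2)$ and $\mathcal Q=[\kappa,1-\kappa]^m$. For every continuous symmetric $F:\mathcal Q\to\Delta$ and every $\varepsilon\in(0,1)$, there is a network $\mathcal N$ such that*
$$\max_{q\in\mathcal Q}|F_{\mathcal N}(q)-F(q)|<\varepsilon .$$
*The network can be chosen with all entries of $P$ and all $\alpha_v,\beta_v,\gamma_v$ positive, and with $\beta_v+\gamma_v\le\varepsilon$ for every user.*

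The closure of the set of long-run popularity maps on $\mathcal Q$ is therefore exactly the set of continuous symmetric maps. The network is chosen before the qualities, and none of its parameters refers to a particular channel.

**Corollary 1 (Quality reversal).** *Let $m\ge3$ and $\varepsilon\in(0,1/2)$.*

(i) *There is a network with the following property. Whenever $q\in[\varepsilon,1-\varepsilon]^m$ and a channel $w$ satisfies $q_w\le q_j-\varepsilon$ for all $j\ne w$, the time-averaged popularity of $w$ converges almost surely, from every initial state, to a limit larger than $1-\varepsilon$.*

(ii) *For every $q\in(0,1)^m$ with distinct entries and every $r\in\Delta$, some network satisfies $|F_{\mathcal N}(q)-r|<\varepsilon$.*

For instance, with $q=(0.99,\,0.98,\,0.01)$ the third channel can hold 99% of the long-run popularity. The deterministic equilibrium on the same network gives it about 0.5%. By (ii), converging time averages, such as those reported for YouTube in [5], do not identify the quality ranking without assumptions on the network.

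## 5 Universality without quality influence

We now let $\gamma_v=0$ for all $v$. Let $\mathcal Z_N$ be the set of binary $N\times m$ matrices with no zero column. The rows $z_1,\dots,z_N$ of $z\in\mathcal Z_N$ describe the engagement of $N$ early adopters. We write $\bar z$ for the initial state in which users $1,\dots,N$ engage according to $z$ and nobody else is engaged.

**Theorem 2 (Universality of winning probabilities).** *Let $m\ge3$ and $N\ge1$. For every symmetric $H:\mathcal Z_N\to\Delta$ and every $\varepsilon\in(0,1)$, there is a network containing users $1,\dots,N$, with positive $P$, positive $\alpha_v,\beta_v$, and $\gamma_v=0$, such that*
$$|h(\bar z)-H(z)|<\varepsilon\qquad\text{for all }z\in\mathcal Z_N .$$

**Example 1.** Let $H(z)$ be uniform on the channels with the fewest early adopters. Popularity reinforcement then hands the monopoly to an initially least popular channel with probability above $1-\varepsilon$.

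Next, let $z,z'\in\mathcal Z_N$ each have distinct columns, with $z'$ obtained from $z$ by adding one supporter to channel 1. Symmetry allows $H(z)=e_1$ and $H(z')=e_2$. One extra supporter can thus lower a winning probability from above $1-\varepsilon$ to below $\varepsilon$.

## 6 The mechanism behind the reversal

The construction exploits the fact that a user may engage with several channels or with none. Consider a user with a very large audience, whose engagement $\xi\sim\operatorname{Ber}(y)$ changes slowly. While $\xi\ne0$, popularity is close to $\xi/|\xi|$. While $\xi=0$, the rest of the network sets the popularity, say with mean $r$. The long-run popularity is close to
$$\mathsf M(y,r)=\mathsf M_0(y)+r\prod_j(1-y_j),\qquad \mathsf M_0(y)=\mathbb E\big[\xi/|\xi|\,;\ \xi\ne0\big]. \tag{3}$$
We say that this user *masks* the rest of the network.

If her attention is a small multiple of past popularity, the mask slightly favors the leading channel. Indeed, uniformly in $r\in\Delta$,
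$$\mathsf M_i(\lambda r,r)=r_i+\tfrac{\lambda^2}{2}\,r_i\Big(r_i-\sum_jr_j^2\Big)+O(\lambda^3). \tag{4}$$
This is an instance of Gillespie's effect [14], since a Bernoulli variable with a larger mean has a smaller ratio of variance to mean. Nesting many masks on separated time scales turns this bias into a plurality vote. With three channels, successive votes can turn a win into a loss.

**Example 2.** Suppose that a first vote among channels $1,2,3$ has a single winner, and that a second vote excludes channel 1. If channel 1 had won, both of its rivals survive the second vote in a tie. If channel 2 had won, it survives alone. Now draw a uniformly random subset of $\{2,3\}$. The surviving rivals in this subset share the popularity, and channel 1 takes it if there are none. The mean outcome is $(1/4,3/8,3/8)$ if channel 1 won the first vote, and $(1/2,1/2,0)$ if channel 2 did.

The Appendix builds arbitrary symmetric functions from this negation. The main difficulty is that the network cannot refer to "channel 1". It has to single out a channel at random, and discard the computation whenever the random draw is unsuitable.

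## 7 Concluding remarks

With two channels, or without feedback, the model rewards quality on every network. With three or more channels and arbitrarily weak feedback, its long-run popularity is constrained, up to approximation, only by symmetry and continuity. Any guarantee that quality is rewarded must then restrict the network.

Two questions remain open. The first is whether a reversal can occur when all users share the same coefficients $(\alpha,\beta,\gamma)$, since our construction relies on users who respond to popularity at very different rates. The second is how many users a reversal requires.

# Appendix

## A Proof of Proposition 1

Fix $i$. Write $y\succeq y'$ if $y_i\ge y_i'$ and $y_j\le y_j'$ for all $j\neq i$, and order states user by user. If $z\succeq z'$, then $\Pi_i(z)\ge\Pi_i(z')$. This includes the empty state: $z=0$ forces $\Pi_i(z')\in\{0,1/m\}$, and $z'=0$ forces $\Pi_i(z)\in\{1/m,1\}$. For $m=2$ it follows that $\Pi(z)\succeq\Pi(z')$.

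Hence, if $m=2$ or $\beta\equiv0$, the attention (1) is $\succeq$-monotone in the state and in $q$. Driving two copies of the chain by the same uniform variables preserves the order. Letting $t\to\infty$ in $\mathbb E\,\Pi_i(t)$ proves (ii) and the monotonicity in (i).

Finally, let $q_i\ge q_j$, and let $q'$ be $q$ with these two entries exchanged. Then $q\succeq q'$, so $F_{\mathcal N,i}(q)\ge F_{\mathcal N,i}(q')=F_{\mathcal N,j}(q)$. ∎

## B Modules and their operations

From now on, fix $m\ge3$, the cube $\mathcal Q$, and $b\in(0,1)$. We repeatedly use the following elementary fact.

**(S)** If transition matrices, or generators, on a finite set converge, then every limit point of their stationary laws is stationary for the limit.

**Definition 1 (Module).** A *module* has finitely many *inputs* $\mathbf x=(x^1,\dots,x^k)$, each a constant vector in $[0,1]^m$. It has a finite, possibly empty, set $\mathcal U$ of users, with *audiences* $n_v\in\mathbb Z_{\ge0}$. Its popularity is
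$$\Pi(t)=\frac{q+\sum_vn_vY_v(t-1)}{|q+\sum_vn_vY_v(t-1)|}. \tag{5}$$
Each attention $X_v(t+1)$ is a fixed convex combination of the engagements $Y_{v'}(t)$ and of the *sources* $\Pi(t),q,x^1,\dots,x^k,0$. Engagements are drawn as in Section 2. We require that the coefficient of $\Pi(t)$ is at most $b$, and that a chain of positive coefficients leads from each user to a source. The module is *proper* if it does not use the source $0$.

The pair $Z(t)=(Y(t-1),Y(t))$ is a finite Markov chain, and its stationary law is unique. To see this, assign to each user the next element on a shortest chain to a source. At each step, with positive probability, every user adopts the indicator of the support of that element. The supports of the sources are constant, because $\Pi(t)$ has positive entries. After $|\mathcal U|+1$ such steps, $Z$ is in a state that does not depend on where it started.

The stationary mean $R(q,\mathbf x)$ of $\Pi$ is the *response* of the module. Its entries lie in $(0,1)$, and it is continuous by (S). We may add unused inputs, and substitute for an input any convex combination of inputs, $q$ and $0$. Unless stated otherwise, uniform convergence refers to all $q\in\mathcal Q$ and all input values.

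**Lemma 1 (Slow users).**

(a) *Let $R(q,\mathbf x,\zeta)$ be a response, and let $y$ be a convex combination of the inputs $\mathbf x$, $q$ and $0$. Then $\mathbb E\,R(q,\mathbf x,\zeta)$, with $\zeta\sim\operatorname{Ber}(y)$, is a uniform limit of responses.*

(b) *Let $R(q,\mathbf x,\zeta)$ be a response, where $\zeta=(\zeta^1,\dots,\zeta^N)$. Consider the irreducible continuous-time chain on binary $\zeta$ in which each entry $\zeta^l_i$ is redrawn at rate one, with mean $R_i(q,\mathbf x,\zeta)$. Then the stationary expectation of $R(q,\mathbf x,\zeta)$ is a uniform limit of responses.*

*The new modules are proper if the given one is and, in (a), $y$ does not use $0$.*

*Proof.* Let $\theta(t)=y$ and $N=1$ in (a), and $\theta(t)=\Pi(t)$ in (b). Turn each input $\zeta^l$ into a user with audience zero and attention $(1-\delta)\zeta^l(t)+\delta\theta(t)$, where $0<\delta\le b$.

Take $\delta_n\to0$ and $(q_n,\mathbf x_n)\to(q,\mathbf x)$. Let $\nu$ be a limit point of the stationary laws of $(Z,\zeta)$, where $Z$ refers to the old users. By (S), $\nu$ is stationary for the chain with $\zeta$ frozen. Therefore $\mathbb E_\nu[\Pi\mid\zeta]=R(q,\mathbf x,\zeta)$.

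For any function $f$, divide the stationarity identity $\mathbb E[f(\zeta(1))-f(\zeta(0))]=0$ by $\delta_n$ and pass to the limit. This gives
$$\mathbb E_\nu\sum_{l,i}\big[\theta_if(\zeta^{l,i\to1})+(1-\theta_i)f(\zeta^{l,i\to0})-f(\zeta)\big]=0,$$
where the superscript indicates which entry is overwritten. The expression is affine in $\theta$, so $\theta$ may be replaced by its conditional mean given $\zeta$. Thus the law of $\zeta$ under $\nu$ is the one in the statement, and the responses converge to the stated value.

That value is continuous in $(q,\mathbf x)$ by (S). Since the convergent sequence $(q_n,\mathbf x_n)$ was arbitrary, compactness gives uniform convergence. ∎

**Lemma 2 (Masking).** *For every response $R(q,\mathbf x)$, the map $\mathsf M(y,R(q,\mathbf x))$ is a uniform limit of responses of proper modules with inputs $(\mathbf x,y)$.*

*Proof.* Replace the source $0$ by a new input $\xi$, and add a user with attention $\xi$ and audience $K$. This module is proper. Its response is $R(q,\mathbf x)$ for $\xi=0$, and $\xi/|\xi|+O(1/K)$ for binary $\xi\ne0$. Apply Lemma 1(a) with $\xi\sim\operatorname{Ber}(y)$ and let $K\to\infty$. ∎

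Given a continuous $\Phi:[0,1]^m\to\Delta$, call a probability measure $\mu$ on $[0,1]^m$ *balanced for $\Phi$* if
$$\int\nabla f(p)\cdot(\Phi(p)-p)\,d\mu(p)=0\qquad\text{for all }f\in C^2. \tag{6}$$

**Lemma 3 (Feedback through many users).** *Let $\mathcal I$ be a finite set of values of $\mathbf x$. Suppose that responses $R_N(q,\mathbf x,p)$ converge to $\Phi_{\mathbf x}(p)$ uniformly on $\mathcal Q\times\mathcal I\times[0,1]^m$. Then for every $\eta>0$ there is a module whose response at each $(q,\mathbf x)\in\mathcal Q\times\mathcal I$ is within $\eta$ of the mean of a measure balanced for $\Phi_{\mathbf x}$. It is proper if the given modules are.*

*Proof.* Substitute $p=N^{-1}\sum_{l\le N}\zeta^l$ in $R_N$ and apply Lemma 1(b). In the continuous-time chain, $p_i$ increases by $1/N$ at rate $N(1-p_i)R_{N,i}$ and decreases by $1/N$ at rate $Np_i(1-R_{N,i})$. Stationarity and Taylor's formula give
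$$\big|\mathbb E[\nabla f(p)\cdot(R_N-p)]\big|\le\frac{m}{2N}\max_i\sup|\partial_i^2f| .$$
For linear $f$ this gives $\mathbb E R_N=\mathbb Ep$. For general $f$ it shows that, along any sequence $q_N\in\mathcal Q$, every weak limit point of the law of $p$ is balanced. Hence the distance from $\mathbb ER_N$ to the set of means of balanced measures tends to zero uniformly in $q$. ∎

**Definition 2 (Attainable map).** Let $\mathcal I$ be a finite set of input values. A map $g:\mathcal I\to\Delta$ is *attainable* if there are responses converging to $g(\mathbf x)$ uniformly on $\mathcal Q\times\mathcal I$.

Pointwise limits of attainable maps are attainable. For $r\in\Delta$, let $\operatorname{top}(r)$ be the uniform distribution on the indices of the largest entries of $r$. For $y\ge0$, let
$$\mathsf D_yr=e^{-|y|}\Big(r+\frac{e^{|y|}-1}{|y|}\,y\Big),\qquad \mathsf D_0r=r. \tag{7}$$

**Lemma 4 (Operations).** *If $g$ is attainable, then so are:*

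(i) *$\mathsf M(y,g)$, for any convex combination $y$ of the inputs and $0$;*

(ii) *$\mathsf D_yg$, for any nonnegative linear combination $y$ of the inputs;*

(iii) *$\operatorname{top}(g)$.*

*Moreover:*

(iv) *if $g(\mathbf x,\xi)$ is attainable on $\mathcal I\times\{0,1\}^m$ and $y$ is as in (i), then its mean over $\xi\sim\operatorname{Ber}(y)$ is attainable on $\mathcal I$.*

*Proof.* Claims (i) and (iv) follow from Lemmas 2 and 1(a). For (ii), note that $\mathsf M(y/n,r)=r+(y-|y|r)/n+O(n^{-2})$. The $n$-th iterate of this map converges to $\mathsf D_y$.

For (iii), we first verify (4). It follows from (3) and the expansions
$$\mathsf M_{0,i}(\lambda r)=\lambda r_i-\tfrac{\lambda^2}2r_i(1-r_i)+O(\lambda^3),$$
$$\prod_j(1-\lambda r_j)=1-\lambda+\tfrac{\lambda^2}2\Big(1-\sum_jr_j^2\Big)+O(\lambda^3).$$

The map $\Phi(p)=\mathsf M(\lambda p,r)$ is $C\lambda$-Lipschitz on $[0,1]^m$ in the Euclidean norm, where $C$ depends only on $m$. For small $\lambda$ it has a unique fixed point $p_\lambda(r)\in\Delta$. The function $f(p)=\|p-p_\lambda(r)\|_2^2$ satisfies $\nabla f\cdot(\Phi-p)\le-2(1-C\lambda)f$, so the only balanced measure is the point mass at $p_\lambda(r)$. By Lemmas 2 and 3, $p_\lambda(g)$ is attainable.

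By (4) and contraction, $p_\lambda(r)-r=O(\lambda^2)$, and hence $p_\lambda(r)-\Phi(r)=O(\lambda^3)$. Thus $p_\lambda$ is, up to $O(\lambda^3)$, an Euler step of length $\lambda^2/2$ for the equation
$$\dot r_i=r_i\Big(r_i-\sum_jr_j^2\Big)$$
on $\Delta$. Let $\phi_t$ be its flow. Iterating $\lfloor2t/\lambda^2\rfloor$ times and letting $\lambda\to0$ shows that $\phi_t(g)$ is attainable.

Along the flow, zero entries stay zero, and positive entries satisfy $\frac d{dt}\log(r_i/r_j)=r_i-r_j$. Ties and strict inequalities therefore persist. If $r_i(0)$ is maximal and $r_j(0)$ is not, then $r_i-r_j\ge(1-r_j(0)/r_i(0))/m>0$ at all times, so $r_j\to0$. Hence $\phi_t(g)\to\operatorname{top}(g)$ pointwise. ∎

## C Selecting an arbitrary winner

Let $\mathcal X\subset(0,1]^m$ be a finite, permutation-invariant set of vectors with distinct entries. We use three inputs
$$(x,\sigma,\tau)\in\mathcal I=\mathcal X\times\{0,1\}^m\times\{0,1\}^m .$$
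An input value is *calibrated* if $\sigma=e_a$ and $\tau=\mathbf 1-e_a$ for some channel $a$. We identify it with the pair $(x,a)$. The *lead* of $a$ in a vector $r$ is $\ell_a(r)=r_a-\max_{j\ne a}r_j$.

An attainable $g:\mathcal I\to\Delta$ *decides* a set $\mathcal A\subseteq\mathcal X\times\mathcal C$ if $g(x,a)=e_a$ on $\mathcal A$ and $g(x,a)\in\{e_j:j\ne a\}$ off $\mathcal A$. Nothing is required of its values at other inputs. We then call $\mathcal A$ *decidable*.

**Lemma 5 (Decidable sets).** *Every permutation-invariant subset of $\mathcal X\times\mathcal C$ is decidable.*

*Proof.* We proceed in five steps, using Lemma 4 throughout.

*(The whole set.)* Start from the module without users, whose response is $q/|q|$, and apply Lemma 2 repeatedly with $y=x$. The map $\mathsf M(x,\cdot)$ contracts by the factor $\prod_j(1-x_j)<1$. Its iterates therefore converge, uniformly in $q$, to an attainable map $g_0$. Then $\mathsf M(\sigma,g_0)$ decides $\mathcal X\times\mathcal C$.

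*(Thresholds.)* Let $g$ be attainable, and suppose that $c\in\mathbb R$ is not a value of $\ell_a(g(x,a))$. We claim that $\{\ell_a(g)>c\}$ is decidable.

By (7), a suitable $\mathsf D_{s\sigma}g$ is proportional to $g-ce_a$ at calibrated inputs if $c\le0$. A suitable $\mathsf D_{s\tau}g$ is proportional to $g+c(\mathbf 1-e_a)$ if $c>0$. In both cases the new lead has the sign of $\ell_a(g)-c$. Applying $\operatorname{top}$ gives $e_a$ when this sign is positive, and otherwise the uniform distribution on a set not containing $a$. For small $s'>0$, the map $\operatorname{top}\circ\,\mathsf D_{s'x}$ fixes $e_a$ and selects from that set the channel with the largest entry of $x$.

*(Complements.)* Let $g$ decide $\mathcal A$. For large $s$, the vector $g_1=\operatorname{top}(\mathsf D_{s\tau}g)$ is uniform on $\mathcal C\setminus\{a\}$ at the pairs in $\mathcal A$. At the other pairs it equals $g=e_j$, for some $j\ne a$. Add a binary input $\xi$, and for small $s'>0$ set
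$$g_2=\operatorname{top}\big(\mathsf D_{s'\sigma}\mathsf D_{2(\sigma+\xi)}g_1\big).$$

Consider a calibrated input and $\xi\le\tau$. The vector $\mathsf D_{2(\sigma+\xi)}g_1$ is proportional to $g_1+k(e_a+\xi)$ for some $k\ge2$, and $\mathsf D_{s'\sigma}$ only breaks ties in favor of $a$. So $g_2=e_a$ if the supports of $\xi$ and $g_1$ are disjoint. Otherwise $g_2$ is uniform on their intersection.

Average $g_2$ over $\xi\sim\operatorname{Ber}(\tau/2)$. Off $\mathcal A$ the result is $(e_a+e_j)/2$, with lead $0$. On $\mathcal A$, channel $a$ receives $2^{1-m}$ and the others share the remainder equally, so the lead is
$$\frac{m2^{1-m}-1}{m-1}<0 .$$
This inequality is the step that fails for $m=2$. A threshold between the two values decides the complement of $\mathcal A$.

*(A separating statistic.)* For $\rho\in(1/2,1)$ and $0<\lambda<1/(m+2)$, put
$$\psi(x,a)=\rho\prod_j(1-\lambda x_j)+\ell_a(\mathsf M_0(\lambda x)).$$
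This function is permutation-invariant, and $\psi\ge\rho(1-m\lambda)-\lambda>0$.

We have $\mathsf M_0(\lambda x)=\lambda x+O(\lambda^2)$, and the entries of $x$ are distinct. For small $\lambda$, the maximum in $\ell_a$ is therefore attained at a fixed index, and $\psi(x,a)$ is a polynomial in $(\rho,\lambda)$. The coefficient of $\rho$ determines $x$ up to permutation. The coefficient of $\rho^0\lambda$ is $\ell_a(x)$, which then determines the rank of $x_a$ among the entries of $x$. Distinct permutation orbits of pairs thus give distinct polynomials. As there are finitely many orbits, we can fix $(\rho,\lambda)$ so that the level sets of $\psi$ are exactly the orbits.

Let $g$ decide $\mathcal A$, and choose $s$ with $e^{-sm}=\rho$. At calibrated inputs,
$$\mathsf M(\lambda x,\mathsf D_{s(\sigma+\tau)}g)=\mathsf M_0(\lambda x)+\Big(\rho g+\frac{1-\rho}m\mathbf 1\Big)\prod_j(1-\lambda x_j).$$
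The lead of $a$ equals $\psi$ on $\mathcal A$, and is at most $\lambda-\rho(1-m\lambda)<0$ off $\mathcal A$. Hence $\mathcal A\cap\{\psi>c\}$ is decidable for every $c>0$ that is not a value of $\psi$. By taking complements, so is $\mathcal A\cup\{\psi<c\}$.

*(Conclusion.)* Let $\psi_1<\dots<\psi_K$ be the values of $\psi$. An invariant set $\mathcal A$ is a union of level sets. Let $\mathcal A_K$ be the whole set if $\mathcal A$ contains the top level set, and the empty set otherwise. For $l=K-1,\dots,1$, pick $c\in(\psi_l,\psi_{l+1})$ and put
$$\mathcal A_l=\begin{cases}\mathcal A_{l+1}\cup\{\psi<c\}&\text{if }\{\psi=\psi_l\}\subseteq\mathcal A,\\ \mathcal A_{l+1}\cap\{\psi>c\}&\text{otherwise.}\end{cases}$$
Each $\mathcal A_l$ is decidable and agrees with $\mathcal A$ on $\{\psi\ge\psi_l\}$. Thus $\mathcal A_1=\mathcal A$. ∎

The next lemma removes the inputs $\tau$ and $\sigma$, and then the source $0$.

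**Lemma 6 (Selection).** *Let $G:\mathcal X\to\mathcal C$ be symmetric. There are proper modules with the single input $x$ whose responses converge to $e_{G(x)}$ uniformly on $\mathcal Q\times\mathcal X$.*

*Proof.* Write $w=G(x)$, and let $g$ decide the invariant set $\{(x,a):a=G(x)\}$.

*(Removing $\tau$.)* Put $J=\mathsf D_{s\tau}\mathsf D_{L\sigma}\mathsf D_{L\tau}g$. We claim that $s$ and $L$ can be chosen so that:

- (a) if $\sigma=e_a$ and $\tau\ne\mathbf 1-e_a$, then $\ell_a(J)>0$;
- (b) at calibrated inputs, $\ell_a(J)>0$ if $a=w$, and $\ell_a(J)<0$ otherwise;
- (c) if $\sigma=0$ and $\tau=e_w$, then $\ell_w(J)>0$.

The lead $\ell_a(\mathsf D_{s\tau}e_a)$ is at least $e^{-sm}$ if $\tau=0$ or $\tau_a=1$. If $\tau_a=0$ and $|\tau|=k\ge1$, it equals $((k+1)e^{-sk}-1)/k$. This has the sign of $s_k-s$, where $s_k=\log(k+1)/k$ is strictly decreasing in $k$. Fix
$$0<s_-<s_{m-1}<s_+<s_{m-2}.$$

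When $\sigma=e_a$, we have $|J-\mathsf D_{s\tau}e_a|\le2e^{-L}$, whatever the value of $g$. For large $L$, property (a) therefore holds for all $s\in[s_-,s_+]$. Property (c) also holds, because in that case $J_w\ge1-e^{-L}>1/2$.

At calibrated inputs, $J=\omega g+\omega_1e_a+\omega_2(\mathbf 1-e_a)$, where $\omega>0$ and the three coefficients are continuous functions of $(s,L)$ only. As $L\to\infty$, we have $\omega_1-\omega_2\to\ell_a(\mathsf D_{s\tau}e_a)$. For large $L$, this difference is thus positive at $s_-$ and negative at $s_+$. Choose $s$ where it vanishes. The lead is then $\omega$ if $a=w$ and $-\omega$ otherwise, which proves (b).

Let $\hat g(x,\sigma)$ be the mean of $\operatorname{top}(J)$ over $\tau\sim\operatorname{Ber}(x/2)$. This map is attainable. Every value of $\tau$ has positive probability, so
$$\hat g(x,e_w)=e_w,\qquad \hat g_a(x,e_a)<1\ \ (a\ne w),\qquad \hat g_w(x,0)>0. \tag{8}$$

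*(Removing $\sigma$.)* Consider the chain that redraws each $\sigma_i$ at rate one with mean $\hat g_i(x,\sigma)$. By (8), the state $e_w$ is absorbing. It is also reachable from every state. If $|\sigma|\ge2$, some $i$ with $\sigma_i=1$ has $\hat g_i<1$, so that entry can switch off. By (8), the chain can move from $e_a$ to $0$ when $a\ne w$, and from $0$ to $e_w$.

The unique stationary law is therefore the point mass at $e_w$. Apply Lemma 1(b), with $N=1$, to modules approximating $\hat g$. By (S), the map $x\mapsto\hat g(x,e_w)=e_w$ is attainable.

*(Removing the source $0$.)* Let $0<\lambda<1/(4m)$ and $y=(1-\lambda)p+\lambda x$. By Lemma 2, $\Phi(p)=\mathsf M(y,e_w)$ is a uniform limit, on $\mathcal Q\times\mathcal X\times[0,1]^m$, of responses of proper modules. Let $\mu$ be balanced for $\Phi$. For $f=(\sum_ip_i-1)^2$ we have $\nabla f\cdot(\Phi-p)=-2f$, so $\mu$ is supported on $\Delta$.

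For $p\in\Delta$, let $\xi\sim\operatorname{Ber}(y)$ and $S=\sum_{j\ne w}\xi_j$. Then
$$\Phi_w(p)=y_w\,\mathbb E\frac1{1+S}+\prod_j(1-y_j).$$
The inequality $1/(1+S)\ge1-S/2$ gives
$$\mathbb E\frac1{1+S}\ge\frac{1+p_w-m\lambda}2\ge\frac14 .$$
Moreover, $1-y_j\ge(1-\lambda)(1-p_j)$ and $\prod_{j\ne w}(1-p_j)\ge p_w$. Hence $\prod_j(1-y_j)\ge(1-m\lambda)p_w(1-p_w)$. Combining these bounds,
$$\Phi_w(p)-p_w\ge\frac{p_w}2(1-4m\lambda-p_w)+\frac{\lambda x_w}4 .$$

The right side is positive when $p_w\le1-4m\lambda$. Taking $f=(1-4m\lambda-p_w)_+^3$ in (6) shows that $p_w\ge1-4m\lambda$ holds $\mu$-almost surely. The mean of $\mu$ is therefore within $8m\lambda$ of $e_w$. Apply Lemma 3 and let $\lambda\to0$. ∎

## D Proofs of Theorem 1 and Corollary 1

We first pass from modules to networks. For use in Appendix E, we allow a constant *offset* $d\in\mathbb Z_{\ge0}^m$ to be added to $\sum_vY_v(t)$ in the numerator and denominator of (2). The chain is still ergodic when all $\gamma_v>0$, and we denote its long-run popularity by $F_{\mathcal N}(q;d)$.

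**Lemma 7 (Realization).** *Let $R(q)$ be the response of a proper module without inputs, let $\mathcal D$ be a finite set of offsets, and let $\eta>0$. There is a network with positive $P$, positive coefficients and $\beta_v+\gamma_v\le2b$ such that $|F_{\mathcal N}(q;d)-R(q)|<\eta$ on $\mathcal Q\times\mathcal D$.*

*Proof.* Give each $v\in\mathcal U$ exactly $Kn_v$ followers, each with attention $Y_v(t)$. Add $K$ further users $v'$ with attention $(1-b)Y_{v'}(t)+bq$, and let $B(t)$ be their average engagement. In the attention of each $v\in\mathcal U$, replace $q$ by $B(t)$, and (5) by the actual popularity. The result is a network of the form (1), with $\beta_v+\gamma_v\le b$.

In any stationary regime, $KB_i(t)$ is binomial with parameters $K$ and $q_i$. The popularity is the normalization of
$$B(t)+\sum_{v\in\mathcal U}n_vY_v(t-1)+\frac1K\Big(d+\sum_{v\in\mathcal U}Y_v(t)\Big).$$
Let $K\to\infty$ and $q_K\to q$. Then $B(t)\to q$ in probability. So the conditional law of $Z(t+1)$ given the past differs from the transition kernel of the module by $o(1)$ in probability. Every limit point of the law of $Z$ is thus stationary for the module, and the mean popularity tends to $R(q)$. By compactness, some $K$ makes the error less than $\eta/2$ for all $q$, all $d$ and all stationary laws.

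Finally, mix $P$ with the uniform stochastic matrix, and each $(\alpha_v,\beta_v,\gamma_v)$ with $(1/3,1/3,1/3)$, giving weight $\delta\le b$ to the latter. By (S) and compactness, the error is less than $\eta$ for small $\delta>0$. ∎

**Proof of Theorem 1.** Take $b=\varepsilon/2$. Extend $F$ to $[0,1]^m$ by composing it with the coordinatewise projection onto $\mathcal Q$. The extension is continuous and symmetric. Let $\mathcal B_N$ be the set of binary $N\times m$ matrices whose column sums are positive and distinct.

We define a symmetric map $G:\mathcal B_N\to\mathcal C$. For column sums $N\ge k_1>\dots>k_m>0$, there are $M_k=\prod_i\binom N{k_i}\ge N$ matrices. Split them into $m$ classes, where the size of class $i$ is within one of $M_kF_i(k/N)$, and put $G=i$ on class $i$. Each matrix in $\mathcal B_N$ is sorted by exactly one permutation of its columns, so $G$ has a unique symmetric extension.

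Let $\zeta$ have independent rows $\zeta^l\sim\operatorname{Ber}(q)$ and column sums $k$. Given $k$, the matrix $\zeta$ is uniformly distributed. Hence, on $\mathcal B_N$,
$$\big|\mathbb E[e_{G(\zeta)}\mid k]-F(k/N)\big|\le m/N .$$

Encode $\zeta$ by the convex combination
$$x(\zeta)=\frac1{1-2^{-N}}\sum_{l=1}^N2^{-l}\zeta^l .$$
This encoding is injective and symmetric, and it sends $\mathcal B_N$ to vectors with positive distinct entries. Apply Lemma 6 on $\mathcal X=x(\mathcal B_N)$ and substitute $x=x(\zeta)$. Then apply Lemma 1(a) to each $\zeta^l$, with $y=q$. For any $\eta>0$, we obtain a proper module without inputs such that
$$|R(q)-F(q)|\le\eta+\frac mN+2\,\mathbb P(\zeta\notin\mathcal B_N)+\mathbb E|F(k/N)-F(q)| .$$

The column sums are independent binomial variables whose atoms are $O(N^{-1/2})$, uniformly on $\mathcal Q$. So $\mathbb P(\zeta\notin\mathcal B_N)\to0$ uniformly. The last term also tends to zero uniformly, by Chebyshev's inequality and the uniform continuity of $F$. Lemma 7 completes the proof, and gives the same conclusion for any prescribed finite set of offsets. ∎

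**Proof of Corollary 1.** For (i), apply Theorem 1 with $\kappa=\varepsilon$ and accuracy $\varepsilon/2$ to $F_i(q)=e^{-Lq_i}/\sum_je^{-Lq_j}$, where $me^{-L\varepsilon}<\varepsilon/2$.

For (ii), we use that a symmetric map from a finite invariant subset of $\mathcal Q$ to $\Delta$ has a continuous symmetric extension to $\mathcal Q$. Indeed, interpolate it by a partition of unity to get $F_0$, and average $\pi^{-1}F_0(\pi\,\cdot)$ over all permutations $\pi$. When $q$ has distinct entries, the assignment $\pi q\mapsto\pi r$ is well defined and symmetric. Extend it to a cube containing $q$ and apply Theorem 1. ∎

## E Proof of Theorem 2

For $z\in\mathcal Z_N$, put $q(z)=\sum_l2^{-l}z_l$ and $d(z)=\sum_lz_l$. The map $q(\cdot)$ is injective and symmetric, with values in $\mathcal Q$ for $\kappa=2^{-N-1}$. Extend $q(z)\mapsto H(z)$ as in the proof of Corollary 1, and apply Theorem 1 with the offsets $d(z)$. We obtain a network $\mathcal N$ with positive coefficients such that
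$$\tilde H(z):=F_{\mathcal N}(q(z);d(z))$$
is within $\varepsilon/2$ of $H(z)$ for every $z$.

Add to $\mathcal N$ the following users:

- the early adopters $1,\dots,N$ and one more user $N+1$, each with attention $(1-\delta')Y_l(t)+\delta'\Pi(t)$;
- a user $v_0$ with attention $(1-\delta)Y_{v_0}(t)+\delta\Pi(t)$;
- $K$ followers of $v_0$, each with attention $Y_{v_0}(t)$.

For the users of $\mathcal N$, replace $q$ by the convex combination $\sum_{l\le N}2^{-l}Y_l(t)+2^{-N}Y_{N+1}(t)$. The enlarged network has no quality term. Start it from $\bar z$, and let $\eta=\varepsilon/(16m)$. We choose $\delta$, $\delta'$ and $K$ in this order. Since $\mathcal Z_N$ is finite, each choice can be made for all $z$ at once.

*(First engagement.)* Let $t_0$ be the first time at which $Y_{v_0}\ne0$, and suppose first that $\delta'=0$. Before $t_0$, the users of $\mathcal N$ follow the ergodic chain with quality $q(z)$ and offset $d(z)$. Denote the popularity of that chain by $\Pi^0(t)$.

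At each step before $t_0$, the draw of $v_0$ is within $O(\delta^2)$ in total variation of a draw that gives $e_i$ with probability $\delta\Pi^0_i(t)$ and $0$ with probability $1-\delta$. Therefore
$$\mathbb P(Y_{v_0}(t_0)=e_i)=\delta\sum_{t\ge0}(1-\delta)^t\,\mathbb E\,\Pi^0_i(t)+O(\delta),$$
which tends to $\tilde H_i(z)$ as $\delta\to0$. The engagement of $v_0$ changes at the next step with probability at most $m\delta$. We can thus fix $\delta$ and a finite $T$ so that the events
$$E_i=\{t_0\le T,\ Y_{v_0}(t_0)=Y_{v_0}(t_0+1)=e_i\}$$
have probability at least $\tilde H_i(z)-\eta$.

These probabilities are continuous in $\delta'$. They do not depend on $K$, because no follower engages before time $t_0+1$. Fix $\delta'>0$ such that $\mathbb P(E_i)\ge\tilde H_i(z)-2\eta$ for all $i$.

*(Absorption.)* On $E_i$, the user $v_0$ and all her followers have engagement $e_i$ at time $t_0+1$. While this persists, $|\Pi-e_i|=O(1/K)$, so $v_0$ changes her engagement with probability $O(1/K)$ per step.

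For large $K$, each such step enters the monopoly of $i$ with probability at least $\prod_v(\beta_v/2)^m$, where the product runs over all users other than the $K$ followers. This bound is positive and independent of $K$. Hence, for large $K$ and a large finite $T'$, the chain is in the monopoly of $i$ at time $T'$ with probability at least $\tilde H_i(z)-3\eta$.

*(Positivity.)* Perturb the network so that $P$ and all $\alpha_v,\beta_v$ are positive, keeping $\gamma_v=0$. The monopoly states remain absorbing, and the law at time $T'$ depends continuously on the parameters. For a small perturbation, $h_i(\bar z)\ge\tilde H_i(z)-4\eta$ for all $i$. Both $h(\bar z)$ and $\tilde H(z)$ are probability vectors, so $|h(\bar z)-\tilde H(z)|\le8m\eta=\varepsilon/2$. It follows that $|h(\bar z)-H(z)|<\varepsilon$. ∎
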